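\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

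\title{\textbf{Short Proofs of Rigidity and Stability\\
for the Sliced Wasserstein Deficit}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu,\nu\in\cP_2(\R^d)$, with $d\ge2$ and $\mu$ absolutely continuous.
Han showed that the deficit
\[
 \cD(\mu,\nu)=\frac1dW_2^2(\mu,\nu)-SW_2^2(\mu,\nu)
\]
vanishes exactly when the Brenier map has the form $\lambda x+b$ with
$\lambda\ge0$. He made this quantitative through a sliced Poincar\'e--Korn
(SPK) inequality and found its best Gaussian constant.

We give shorter proofs of these theorems, with the same constants. Rigidity
is read off from two points in the support of the optimal plan. The argument
also covers projections of higher rank, where it avoids Hessian measures and
removes the earlier connectedness and positivity assumptions. The Gaussian
inequality follows from the fourth and sixth moments of the sphere and two
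uses of the Cauchy--Schwarz inequality. Its proof needs no representation
theory and applies to every square-integrable vector field.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

Throughout, $d\ge2$ and $\sigma$ is the uniform probability measure on $\Sd$.
We write $\mu_\theta$ for the image of $\mu\in\cP_2(\R^d)$ under
$x\mapsto\theta\cdot x$, and $W_2$ for the quadratic Wasserstein distance. The
sliced Wasserstein distance and its deficit are given by
\[
 SW_2^2(\mu,\nu):=\int_{\Sd}W_2^2(\mu_\theta,\nu_\theta)\dd\sigma(\theta),
 \qquad
 \cD(\mu,\nu):=\frac1dW_2^2(\mu,\nu)-SW_2^2(\mu,\nu).
\]
Suppose that $\mu\ll\cL^d$, that $T$ is the Brenier map from $\mu$ to $\nu$,
and that $X\sim\mu$. The identity $\int(\theta\cdot z)^2\dd\sigma=|z|^2/d$
gives
\begin{equation}\label{eq:gaps}
 \cD(\mu,\nu)=\int_{\Sd}g_\theta\dd\sigma(\theta),
 \qquad
 g_\theta:=\E|\theta\cdot X-\theta\cdot T(X)|^2-W_2^2(\mu_\theta,\nu_\theta).
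\end{equation}
Here $g_\theta\ge0$, since it is the excess cost of a coupling of $\mu_\theta$
and $\nu_\theta$.

\medskip

Sliced distances go back to Rabin--Peyr\'e--Delon--Bernot \cite{RPDB}, and the
bound $\cD\ge0$ appears in Bonnotte's thesis \cite{Bonnotte}. Its analogue for
one orthonormal basis was studied earlier by Cuesta-Albertos, Matr\'an and
Tuero-D\'iaz \cite{CMT}, and Nguyen \cite{Nguyen} has recently optimized such
bounds over measures on the sphere. In the opposite direction, $W_p$ is bounded
on a ball by a power of $SW_p$; for the best exponents see
Carlier--Figalli--M\'erigot--Wang \cite{CFMW} and Zighem \cite{Zighem}.

The equality case of $\cD\ge0$ and its stability were treated by Han
\cite{Han}, whose proofs are the only ones we know. The purpose of this note is
to simplify them. No result of \cite{Han} is used in our arguments.

\subsection{Main results}

We prove the three main theorems of \cite{Han}, beginning with the equality
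case.

\begin{theorem}[Rigidity]\label{thm:rigidity}
Suppose that $\mu,\nu\in\cP_2(\R^d)$ and $\mu\ll\cL^d$. Then $\cD(\mu,\nu)=0$
if and only if there are $\lambda\ge0$ and $b\in\R^d$ such that the Brenier map
satisfies $T(x)=\lambda x+b$ for $\mu$-a.e.\ $x$.
\end{theorem}

Like Han, we pass from monotone projections to parallel chords. He then
introduces a measurable ratio of chords, compares its values on almost every
triple, and applies Fubini's theorem several times to make it constant. We work
on the support of the plan, where there are no exceptional pairs. Any two of
its points with distinct sources then give $\lambda$ and $b$, and one identity
finishes the proof. This last step is the classical argument that a dilatation
is determined by the images of two points \cite[Chapter~II]{Artin}. A few more
lines give the Grassmannian version, Theorem~\ref{thm:grass}. In \cite{Han}
that version has additional hypotheses and a separate proof, based on Hessian
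measures and Schur's lemma.

\medskip

The stability statements use the following notions from \cite{Han}. Let
$\cA_d$ be the linear space of fields $\lambda x+b$ with $\lambda\in\R$ and
$b\in\R^d$. Let $\Tan_\mu$ be the closure in $L^2(\mu;\R^d)$ of the gradients
of functions in $C_c^\infty(\R^d)$. The \emph{ridge defect} of
$u\in L^2(\mu;\R^d)$ and the \emph{SPK constant} of $\mu$ are
\[
 \cR_\mu(u):=\int_{\Sd}\E\Var\bigl(\theta\cdot u(X)\mid\theta\cdot X\bigr)
 \dd\sigma(\theta),
 \qquad
 \kappa_{\rm SPK}(\mu):=\inf_{u\in\Tan_\mu\setminus\cA_d}
 \frac{\cR_\mu(u)}{\dist^2_{L^2(\mu)}(u,\cA_d)}.
\]

\begin{theorem}[Stability under SPK]\label{thm:stability}
In the setting of Theorem~\ref{thm:rigidity}, denote by $\tau_\theta$ the
non-decreasing map sending $\mu_\theta$ to $\nu_\theta$. Suppose that
$\Lambda:=\esssup_\theta\Lip(\tau_\theta)$ is finite and that
$\kappa:=\kappa_{\rm SPK}(\mu)$ is positive. Then
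\[
 \dist_{L^2(\mu)}(T,\cA_d)\le
 \sqrt{\frac{\Lambda\,\cD(\mu,\nu)}{\kappa}}
 +\Bigl(1+\frac1{\sqrt{d\kappa}}\Bigr)\dist_{L^2(\mu)}(T,\Tan_\mu).
\]
\end{theorem}

Here one application of the rearrangement inequality replaces Kantorovich
duality and an estimate for Legendre transforms.

\paragraph{The Gaussian case.}
The largest saving is in the proof of the third theorem. It is stated in
\cite{Han} for $u\in\Tan_{\gamma_d}$, a restriction we do not need.

\begin{theorem}[Sharp Gaussian SPK inequality]\label{thm:gauss}
Let $\gamma_d=N(0,I_d)$. Every $u\in L^2(\gamma_d;\R^d)$ satisfies
\[
 \cR_{\gamma_d}(u)\ge\frac{d-1}{d(d+2)}\dist^2_{L^2(\gamma_d)}(u,\cA_d).
\]
Equality holds for $u(x)=(|x|^2-d-2)x$, which lies in
$\Tan_{\gamma_d}\setminus\cA_d$. Hence
$\kappa_{\rm SPK}(\gamma_d)=\frac{d-1}{d(d+2)}$.
\end{theorem}

The idea of using Hermite polynomials to reduce this to a bound on symmetric
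tensors, Lemma~\ref{lem:tensor} below, is Han's. To prove the bound, he splits
the tensors of each degree into irreducible $O(d)$-modules, computes every
eigenvalue as a quotient of Gamma functions, and maximizes over the resulting
two-parameter family. We observe that, by Cauchy--Schwarz, degree three
controls all higher degrees, and that degree three can be done by hand. The
reduction also becomes shorter: it uses Hermite polynomials in one variable
only, and requires no potential, no density theorem for polynomial gradients
and no limiting argument.

\paragraph{Organization.}
Sections~\ref{sec:rigidity}, \ref{sec:spk} and~\ref{sec:gauss} contain the
proofs of Theorems~\ref{thm:rigidity}, \ref{thm:stability}
and~\ref{thm:gauss}, which are independent of one another. Each section begins
by stating the textbook facts it uses.

\section{Rigidity of the deficit}\label{sec:rigidity}

We use one fact about the quadratic cost \cite[Section~1.6]{Santambrogio}: the
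support of an optimal plan between measures with finite second moments is
monotone. That is, $(x-x')\cdot(y-y')\ge0$ for any two of its points $(x,y)$
and $(x',y')$.

\subsection{One-dimensional projections}

\begin{lemma}[Two points determine the homothety]\label{lem:two}
Suppose that $\Gamma\subset\R^d\times\R^d$ satisfies
\begin{equation}\label{eq:sign}
 \bigl(\theta\cdot(x-x')\bigr)\bigl(\theta\cdot(y-y')\bigr)\ge0
 \qquad\text{for all }(x,y),(x',y')\in\Gamma\text{ and }\theta\in\R^d.
\end{equation}
Let $(x_0,y_0),(x_1,y_1)\in\Gamma$ with $x_0\ne x_1$. Then there are
$\lambda\ge0$ and $b\in\R^d$ such that $y=\lambda x+b$ at these two points, and
at every $(x,y)\in\Gamma$ with $x$ off the line through $x_0$ and $x_1$.
\end{lemma}

\begin{proof}
Take two points of $\Gamma$ with $p:=x-x'\ne0$, and put $q:=y-y'$. The choice
$\theta=|q|p-|p|q$ gives
\[
 0\le(\theta\cdot p)(\theta\cdot q)=-|p||q|\bigl(|p||q|-p\cdot q\bigr)^2,
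\]
so $q$ is a non-negative multiple of $p$. In particular there are
$\lambda\ge0$ and $b$ with $y_i=\lambda x_i+b$ for $i=0,1$. If $(x,y)\in\Gamma$
and $x$ is off the line, then
\[
 y-\lambda x-b=(y-y_i)-\lambda(x-x_i)\in\R(x-x_i),\qquad i=0,1.
\]
As $x-x_0$ and $x-x_1$ are linearly independent, the left side is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Let $\cD(\mu,\nu)=0$, and let $\Gamma$ be the support of the law of $(X,T(X))$.
By \eqref{eq:gaps}, the law of $(\theta\cdot X,\theta\cdot T(X))$ is optimal
for a dense set of $\theta\in\Sd$. Its support is then monotone, and it
contains $(\theta\cdot x,\theta\cdot y)$ for every $(x,y)\in\Gamma$. Thus
\eqref{eq:sign} holds for these $\theta$, and for all $\theta$ by continuity
and homogeneity. Since $\mu$ gives no mass to lines, Lemma~\ref{lem:two}
applies and gives $T(X)=\lambda X+b$ almost surely.

Conversely, if $T(x)=\lambda x+b$ with $\lambda\ge0$, then the covariance of
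$\theta\cdot X$ and $\theta\cdot T(X)$ attains the Cauchy--Schwarz bound. This
coupling is therefore optimal, and every $g_\theta$ vanishes.
\end{proof}

\subsection{Higher-dimensional projections}

Fix $1\le k\le d-1$. Let $\pi_{d,k}$ be the invariant probability measure on
the $k$-dimensional subspaces $E\subset\R^d$, and let $P_E$ be the orthogonal
projection onto $E$. Put
\[
 \cD_k(\mu,\nu):=\frac kdW_2^2(\mu,\nu)
 -\int W_2^2\bigl((P_E)_\#\mu,(P_E)_\#\nu\bigr)\dd\pi_{d,k}(E).
\]

\begin{theorem}[Grassmannian rigidity]\label{thm:grass}
Theorem~\ref{thm:rigidity} remains true with $\cD_k$ in place of $\cD$.
\end{theorem}

\begin{proof}
Since $\int|P_Ez|^2\dd\pi_{d,k}=\frac kd|z|^2$, the number $\cD_k$ is the mean
excess cost of the couplings $(P_EX,P_ET(X))$. Suppose it vanishes, and let
$(p,q)$ be the difference of two points of $\Gamma$. As before,
$P_Ep\cdot P_Eq\ge0$ for a dense set of $E$, hence for all $E$. Given a unit
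vector $\theta\in\operatorname{span}(p,q)$, take $E=\R\theta\oplus F$, where
$F$ is orthogonal to $p$ and $q$ and has dimension $k-1\le d-2$. Then
\[
 (\theta\cdot p)(\theta\cdot q)=P_Ep\cdot P_Eq\ge0.
\]
For general $\theta$, the left side depends only on the component of $\theta$
in $\operatorname{span}(p,q)$. So \eqref{eq:sign} holds, and
Lemma~\ref{lem:two} applies. The converse follows again from Cauchy--Schwarz,
applied to $P_EX$ and $P_ET(X)$ after centering.
\end{proof}

\begin{remark}[On the hypotheses]
The Grassmannian theorem in \cite{Han} assumes that $\mu$ is concentrated on a
connected open set, on which its density is a.e.\ positive and the Brenier
potential is finite. None of this was used above. Even absolute continuity can
be dropped: if $\cD_k(\mu,\nu)=0$ and $\mu$ is not concentrated on a line, then
the support of any optimal plan lies in a graph $y=\lambda x+b$ with
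$\lambda\ge0$. To see this, choose three points of the support whose sources
are not collinear. Lemma~\ref{lem:two} gives the same $(\lambda,b)$ for each
pair of them, and the three exceptional lines have no common point.
\end{remark}

\section{Stability under the SPK inequality}\label{sec:spk}

We use the optimality of monotone couplings on the line
\cite[Section~2.2]{Santambrogio}, in the form of the rearrangement inequality.
Let $A$ be a real random variable, let $f,g$ be non-decreasing with
$f(A),g(A)\in L^2$, and let $B$ have the same law as $g(A)$. Then
\begin{equation}\label{eq:rearr}
 \E[f(A)B]\le\E[f(A)g(A)].
\end{equation}

\subsection{The one-dimensional estimate}

The next lemma is the Fenchel-gap estimate of \cite{Han}. Our proof perturbs a
monotone map without destroying its monotonicity. This device is adapted from
an argument of Ambrosio reported by Gigli \cite{Gigli}.

\begin{lemma}[Distance to the monotone coupling]\label{lem:oned}
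Let $A,B\in L^2$, and let $\tau$ be a non-decreasing $\Lambda$-Lipschitz
function such that $B^*:=\tau(A)$ has the law of $B$. Then
\[
 \E|B-B^*|^2\le\Lambda\bigl(\E|A-B|^2-\E|A-B^*|^2\bigr).
\]
\end{lemma}

\begin{proof}
The function $f(t)=\Lambda t-\tau(t)$ is non-decreasing, so \eqref{eq:rearr}
gives $\E[(\Lambda A-B^*)(B^*-B)]\ge0$. Since $B$ and $B^*$ have the same
second moment,
\[
 \E|B-B^*|^2=2\E[B^*(B^*-B)]\le2\Lambda\E[A(B^*-B)]
 =\Lambda\bigl(\E|A-B|^2-\E|A-B^*|^2\bigr).\qedhere
\]
\end{proof}

\subsection{Averaging over directions}

From here the deduction is the one in \cite{Han}.

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Lemma~\ref{lem:oned}, with $A=\theta\cdot X$ and $B=\theta\cdot T(X)$, gives
$\E\Var(B\mid A)\le\E|B-\tau_\theta(A)|^2\le\Lambda g_\theta$ for a.e.\
$\theta$. Hence
\begin{equation}\label{eq:RD}
 \cR_\mu(T)\le\Lambda\,\cD(\mu,\nu).
\end{equation}
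Conditional expectation is an orthogonal projection, so $\cR_\mu^{1/2}$ is a
seminorm bounded by $d^{-1/2}\|\cdot\|$, with norms and distances taken in
$L^2(\mu)$. For any $S\in\Tan_\mu$ it follows that
\[
 \dist(T,\cA_d)\le\|T-S\|+\sqrt{\frac{\cR_\mu(S)}{\kappa}}
 \le\sqrt{\frac{\cR_\mu(T)}{\kappa}}
 +\Bigl(1+\frac1{\sqrt{d\kappa}}\Bigr)\|T-S\|.
\]
Insert \eqref{eq:RD} and minimize over $S$.
\end{proof}

\section{Stability for the Gaussian measure}\label{sec:gauss}

Let $X\sim\gamma_d$. We need two classical formulas; see, for example,
\cite{Janson}. First, the normalized Hermite polynomials
$h_0=1$, $h_1(t)=t,\dots$ form an orthonormal basis of $L^2(\gamma_1)$, and
\begin{equation}\label{eq:mehler}
 \E[h_m(\theta\cdot X)h_n(\eta\cdot X)]=\delta_{mn}(\theta\cdot\eta)^n,
 \qquad\theta,\eta\in\Sd.
\end{equation}
Second, $\E|X|^{2n}=d(d+2)\cdots(d+2n-2)$, and the Isserlis--Wick formula for
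Gaussian moments becomes, in polar coordinates,
\begin{equation}\label{eq:wick}
 \int_{\Sd}\theta_{i_1}\cdots\theta_{i_{2n}}\dd\sigma(\theta)
 =\frac1{d(d+2)\cdots(d+2n-2)}\sum_{P}\prod_{\{r,s\}\in P}\delta_{i_ri_s}.
\end{equation}
The sum is over all partitions $P$ of $\{1,\dots,2n\}$ into pairs. We use
\eqref{eq:wick} only for $n=2$ and $n=3$.

\subsection{The tensor estimate}

For $n$-tensors on $\R^d$, write $A:B=\sum A_{i_1\dots i_n}B_{i_1\dots i_n}$
and $\|A\|^2=A:A$.

\begin{lemma}[Spherical tensor estimate]\label{lem:tensor}
Every symmetric tensor $A$ of degree $n\ge3$, and every trace-free symmetric
tensor of degree $n=2$, satisfies
\[
 \int_{\Sd}(A:\theta^{\otimes n})^2\dd\sigma(\theta)\le\frac3{d(d+2)}\|A\|^2.
\]
\end{lemma}

\begin{proof}
For $n=2$, formula \eqref{eq:wick} shows that the integral equals
$\bigl(2\|A\|^2+(\Tr A)^2\bigr)/\bigl(d(d+2)\bigr)$, and $\Tr A=0$.

For $n=3$, put $t_i:=\sum_jA_{ijj}$. Of the fifteen pairings in
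\eqref{eq:wick}, six join every index of one copy of $A$ to an index of the
other. The remaining nine contain a pair inside each copy. Thus
\[
 \int_{\Sd}(A:\theta^{\otimes3})^2\dd\sigma(\theta)
 =\frac{6\|A\|^2+9|t|^2}{d(d+2)(d+4)}.
\]
By Cauchy--Schwarz,
\[
 t_i^2\le\Bigl(1+\frac{d-1}3\Bigr)\Bigl(A_{iii}^2+3\sum_{j\ne i}A_{ijj}^2\Bigr).
\]
For $j\ne i$ the entry $A_{ijj}$ occupies three positions in $A$, so summing
over $i$ gives $|t|^2\le\frac{d+2}3\|A\|^2$. The numerator above is therefore
at most $3(d+4)\|A\|^2$, as required.

For $n>3$, fixing the last $n-3$ indices $J=(j_1,\dots,j_{n-3})$ of $A$ leaves
a symmetric $3$-tensor $A_J$. Put $\theta_J:=\theta_{j_1}\cdots\theta_{j_{n-3}}$.
Since $\sum_J\theta_J^2=1$, Cauchy--Schwarz gives
\[
 (A:\theta^{\otimes n})^2
 =\Bigl(\sum_J\theta_J\,(A_J:\theta^{\otimes3})\Bigr)^2
 \le\sum_J(A_J:\theta^{\otimes3})^2.
\]
Integrate, apply the case $n=3$, and use $\sum_J\|A_J\|^2=\|A\|^2$.
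\end{proof}

\subsection{The sharp SPK constant}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Inner products and norms of fields are those of $L^2(\gamma_d;\R^d)$. If
$a\in\cA_d$, then $\theta\cdot a(x)$ is a function of $\theta\cdot x$, so adding
$a$ to $u$ changes neither side of the inequality. We may thus assume
$u\perp\cA_d$. For $n\ge1$ and $\theta\in\Sd$ define
\[
 v_{n,\theta}(x):=h_{n-1}(\theta\cdot x)\,\theta.
\]
The numbers $\langle u,v_{n,\theta}\rangle$ are the Hermite coefficients of
$\E[\theta\cdot u(X)\mid\theta\cdot X]$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
 \cR_{\gamma_d}(u)=\frac1d\|u\|^2
 -\sum_{n\ge1}\int_{\Sd}\langle u,v_{n,\theta}\rangle^2\dd\sigma(\theta).
\end{equation}

By \eqref{eq:mehler}, the spaces
$V_n:=\operatorname{span}\{v_{n,\theta}:\theta\in\Sd\}$ are mutually orthogonal,
and
\[
 \langle v_{n,\theta},v_{n,\eta}\rangle=(\theta\cdot\eta)^n
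 =\theta^{\otimes n}:\eta^{\otimes n}.
\]
Hence $v_{n,\theta}\mapsto\theta^{\otimes n}$ extends to a linear isometry of
$V_n$ into the symmetric $n$-tensors; in particular $V_n$ is
finite-dimensional. Let $A_n$ be the image under this isometry of the
orthogonal projection of $u$ onto $V_n$. Then
\[
 \langle u,v_{n,\theta}\rangle=A_n:\theta^{\otimes n},
 \qquad
 \sum_{n\ge1}\|A_n\|^2\le\|u\|^2.
\]
The fields $v_{1,\theta}=\theta$ and $\sum_iv_{2,e_i}=x$ belong to $\cA_d$, so
$A_1=0$ and $\Tr A_2=0$. Applying Lemma~\ref{lem:tensor} to the terms $n\ge2$
of \eqref{eq:parseval}, we obtain
\[
 \cR_{\gamma_d}(u)\ge\Bigl(\frac1d-\frac3{d(d+2)}\Bigr)\|u\|^2
 =\frac{d-1}{d(d+2)}\|u\|^2.
\]

Now take $u(x)=(|x|^2-d-2)x$, the gradient of
$p(x)=\frac14|x|^4-\frac{d+2}2|x|^2$. If $\chi\in C_c^\infty(\R^d)$ equals $1$
near the origin, then $\nabla\bigl(\chi(\cdot/R)\,p\bigr)\to u$ in
$L^2(\gamma_d)$ as $R\to\infty$, by dominated convergence. So
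$u\in\Tan_{\gamma_d}$. The field $u$ is odd, and the moments of $|X|^2$ give
\[
 \langle u,x\rangle=0,\qquad\|u\|^2=2d(d+2).
\]
In particular $u\perp\cA_d$. Put $Z=\theta\cdot X$. The variable $|X|^2-Z^2$ is
independent of $Z$ and has mean $d-1$. Hence
$\E[\theta\cdot u(X)\mid Z]=Z^3-3Z$, which has second moment $6$. Therefore
\[
 \cR_{\gamma_d}(u)=\frac1d\|u\|^2-6=2(d-1)=\frac{d-1}{d(d+2)}\|u\|^2.\qedhere
\]
\end{proof}

\begin{corollary}[Gaussian stability]
Let $T$ be the Brenier map from $\gamma_d$ to $\nu\in\cP_2(\R^d)$, and suppose
that $\Lambda<\infty$. Then
\[
 \dist^2_{L^2(\gamma_d)}(T,\cA_d)
 \le\frac{d(d+2)}{d-1}\,\Lambda\,\cD(\gamma_d,\nu).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:gauss} to $u=T$ and use \eqref{eq:RD}.
\end{proof}

\end{document}
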